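# The Price of Publishing Every Model: Optimal Hyperparameter Sweeps for Differentially Private Linear Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner can be tuned for free if it publishes a model for every hyperparameter setting at once. We determine what such a release costs for smooth convex generalized linear models. Let $\Delta=\sqrt d/(n\epsilon)$ be the optimal excess risk for one model. Our mechanism solves every problem in a family with error $\tilde O(\min_K\{\Delta\sqrt K+\sqrt\Delta\,\rho_K\})$, where $\rho_K$ is the radius at which $K$ points cover the residual vectors of the optimal models. In at least polylogarithmic dimension, this is minimax optimal up to logarithms for every decay of $\rho_K$. For $p$ hyperparameters such as regularization weights and clipping thresholds, the optimal error is $\tilde\Theta(\Delta^{1/2+1/(p+2)})$. The main tool is a private synthetic dataset that obeys a PAC-Bayes–Bernstein inequality. The results concern sample complexity: the mechanism is not computationally efficient.

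## 1 Introduction

A linear model is rarely fit only once. A practitioner sweeps the regularization strength, the clipping threshold and the class weights, inspects the results, and often chooses by criteria that were never written down. Under differential privacy, each inspection has to be paid for.

Redberg, Koskela and Wang (2023) put this cost at the center of their comparison of objective perturbation with DP-SGD. The privacy of their mechanism does not depend on the solver, so the solver's hyperparameters can be tuned for free. Hyperparameters that change the objective get no such exemption, and the authors fix them without looking at the data.

Can those be made free too? They would be if a single release contained a good model for every setting, since anything done with those models is post-processing. The question is how much accuracy this takes.

One model costs excess risk about $\Delta=\sqrt d/(n\epsilon)$ (Bassily et al., 2014), and $K$ models cost $\Delta\sqrt K$ by composition. With $p$ regularization weights, even a well-placed grid can need $\gamma^{-p/2}$ points to reach accuracy $\gamma$, which leads to error $\Delta^{4/(p+4)}$. Private multiplicative weights tolerates exponentially many problems, but its error decays only as $n^{-1/2}$ (Ullman, 2015). Once $p\ge4$, neither approach gets below the $n^{-1/2}$ scale of sampling error.

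We show that for smooth generalized linear models (GLMs), the optimal rate beats both for every $p$.

| Exponent of $1/n$ | $p=1$ | $p=2$ | $p=4$ | $p=8$ | $p\to\infty$ |
|---|---|---|---|---|---|
| Composition over a well-placed grid | 4/5 | 2/3 | 1/2 | 1/3 | 0 |
| Private multiplicative weights | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| **This paper (optimal)** | **5/6** | **3/4** | **2/3** | **3/5** | **1/2** |

### 1.1 Our Contributions

- **We bound the cost of publishing an arbitrary family of linear models by the metric entropy of their residuals** (Theorem 4.1). The family needs no parametrization and may contain any number of convex penalties and constraints. The mechanism adapts to the entropy on the dataset at hand.

- **We prove that this bound is minimax optimal for every entropy profile** (Theorem 4.4). The lower bound already holds for least squares with clipped gradients.

- **We find the optimal exponent for any number of hyperparameters.** It is $\frac12+\frac1{p+2}$ when they enter concavely or smoothly, and $\frac12+\frac1{2p+2}$ when the dependence is only Lipschitz (Corollary 4.3 and Theorem 4.4).

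- **We construct private synthetic data with a PAC-Bayes–Bernstein guarantee** (Theorem 3.1). In variance-sensitive bounds over infinite classes, it behaves like a public sample of size $\tilde\Omega(n\epsilon/\sqrt d)$.

### 1.2 A Short History of Reusing Private Data

Objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012) releases the minimizer of one objective. Private selection (Liu and Talwar, 2019; Papernot and Steinke, 2022) trains many models cheaply, provided that a score is fixed in advance and only the winner is revealed. Without privacy, approximate solution paths with $O(\gamma^{-1/2})$ points are well studied (Mairal and Yu, 2012; Ndiaye et al., 2019).

Private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012) answers many linear queries. Ullman (2015), whose problem is closest to ours, extended it to convex minimization. In our setting his bound is $\tilde O(\sqrt{d/n})$ for constant $\epsilon$. Synthetic data for Lipschitz or smooth queries (Donhauser et al., 2024; Ding et al., 2026) also permits unlimited tuning, at rates whose exponents deteriorate with the number of variables a query involves.

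The closest technique is PREM (Ghazi et al., 2025), which answers a finite set of nonnegative queries with relative error. We borrow its strategy of repeatedly halving the mass left to explain. Benstaali et al. (2026) use query variances to choose multiplicative step sizes. We need signed queries and a KL complexity term, because a net over models would cost an extra factor of $d$. Other borrowed ideas are credited where they appear.

## 2 Preliminaries

### 2.1 Differential Privacy

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A dataset $Z$ has $n$ records $z=(x,y)$, with $x\in\mathbb B$ and $y$ in a label set of size at most $n$. Real labels can be rounded first if the loss is Lipschitz in $y$. Neighboring datasets differ by replacing one record.

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(Z)\in E]\le e^\epsilon\Pr[\mathcal M(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and events $E$. We use three standard facts (Dwork and Roth, 2014):

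1. The parameters add under adaptive composition.
2. If the privacy loss exceeds $\epsilon$ with probability at most $\delta$ for every ordered pair of neighbors, the mechanism is $(\epsilon,\delta)$-DP.
3. For $\epsilon<1$, adding Gaussian noise of scale $s\sqrt{2\log(1.25/\delta)}/\epsilon$ to a statistic of $\ell_2$-sensitivity $s$ is $(\epsilon,\delta)$-DP.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/n$, so $\Delta\ge1/n$. We assume that $\Delta\le1$ and that $n$ exceeds an absolute constant, since our risk bounds are otherwise trivial.

### 2.2 Families of Generalized Linear Problems

A *loss* is a function $f(t,y)$, convex in $t\in[-1,1]$, whose $t$-derivative $f'$ is bounded by 1 in absolute value and 1-Lipschitz in $t$. A *penalty* is a proper closed convex function $r:\mathbb B\to\mathbb R\cup\{\infty\}$, so it can encode constraints. Other radii and constants are handled by rescaling.

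A *family* $\mathcal H$ is a public collection of pairs $(f_h,r_h)$, with objectives
$$G_h(\theta)=\frac1n\sum_{i=1}^nf_h(x_i^T\theta,y_i)+r_h(\theta).$$
Let $\theta_h$ minimize $G_h$. The error of a release $(\hat\theta_h)_{h\in\mathcal H}$ is
$$\mathrm{err}=\sup_{h\in\mathcal H}\big[G_h(\hat\theta_h)-G_h(\theta_h)\big].$$

Until Section 4.1, $\mathcal H$ is finite, of any size, and uses at most $N$ distinct losses. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides a fixed power of $\log(nN/\delta)$.

Let $P$ be the empirical distribution of $Z$. For a measure $\mu$, write $\mu g=\int g\,d\mu$ and $\|g\|_\mu^2=\mu g^2$. The *residual function* of a model is $\alpha_{f,\theta}(z)=f'(x^T\theta,y)$. Let $\mathcal A$ be the set of these functions for $\theta\in\mathbb B$ and $f$ in the family, and put $\alpha_h=\alpha_{f_h,\theta_h}$.

**Lemma 2.1.** *For every $\theta\in\mathbb B$, $\ \|\alpha_{f_h,\theta}-\alpha_h\|_P^2\le2\,[G_h(\theta)-G_h(\theta_h)]$.*

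*Proof.* Since $f'$ is nondecreasing and 1-Lipschitz,
$$f(t)-f(u)-f'(u)(t-u)\ge\tfrac12\big(f'(t)-f'(u)\big)^2.$$
Average this over the data with $t=x^T\theta$ and $u=x^T\theta_h$. Then add the optimality condition $r_h(\theta)-r_h(\theta_h)+\langle P[\alpha_hx],\theta-\theta_h\rangle\ge0$. ∎

In particular, the values of $\alpha_h$ on the data do not depend on the choice of minimizer.

**Definition 2.2 (Residual covering radius).** $\rho_K(Z)$ is the smallest radius at which $K$ balls in $\|\cdot\|_P$ cover $\{\alpha_h:h\in\mathcal H\}$. Always $\rho_K\le1$.

## 3 Analytical Tools

In this section records lie in a finite universe $\mathcal X$.

### 3.1 A PAC-Bayes Bound for Synthetic Data

The empirical measure of $M$ independent draws from $P$ satisfies PAC-Bayes bounds with a variance term and a complexity term $\mathrm{KL}/M$ (Catoni, 2007). A private measure can satisfy the same kind of bound.

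**Theorem 3.1 (Private PAC-Bayes–Bernstein inequality).** *Let $\pi$ be a distribution on functions $q:\mathcal X\to\mathbb R$. There is an $(\epsilon,\delta)$-DP mechanism that outputs a nonnegative measure $\nu$ on $\mathcal X$ with the following property. For each dataset there is a random variable $W\ge0$ with $\mathbb EW\le7$ such that, simultaneously for all distributions $Q$ with finite second moments,*
$$\big|\mathbb E_{q\sim Q}(P-\nu)q\big|\le3\,\mathbb E_{q\sim Q}(P+\nu)q^2+\frac{\mathrm{KL}(Q\|\pi)+W}{M},$$
*where*
$$M=\frac{n\epsilon}{42\,(1+\lfloor\log_2n\rfloor)^{3/2}\sqrt{\log(n|\mathcal X|/\delta)\log(1/\delta)}}.$$

The proof is in Appendix A. It repeatedly samples a query from a tilted prior and updates $\nu$ multiplicatively. A record $z$ pays privacy in proportion to $\sum_tq_t(z)^2$, and the potential function that proves accuracy also bounds the average of this sum.

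### 3.2 Chaining

**Definition 3.2.** Let $\mathcal G$ be a set of pairs $(g,w)$ of functions on $\mathcal X$ with $w\ge\max\{g^2,1/n\}$. It is *$A$-compressible* if for every $s\in(0,1]$ there is a distribution $\pi_s$ such that each $(g,w)\in\mathcal G$ has a distribution $Q$ satisfying
$$\mathrm{KL}(Q\|\pi_s)\le A/s^2,\qquad\mathbb E_{q\sim Q}\big(q(z)-g(z)\big)^2\le s^2w(z)\quad\text{for all }z\in\mathcal X.$$

**Theorem 3.3.** *If $\mathcal G$ is $A$-compressible, an $(\epsilon,\delta)$-DP mechanism outputs $\nu\ge0$ such that*
$$|(P-\nu)g|\le\zeta\,(P+\nu)w+\mathcal E/\zeta\qquad\text{for all }(g,w)\in\mathcal G,\ \zeta\in[1/n,1],$$
*where $\mathcal E\ge0$ is a random variable with $\mathbb E\mathcal E\lesssim(A+\log n)(\log n)^2/M$.*

### 3.3 Using the GLM Structure

We call a public residual function $a\in\mathcal A$ an *anchor*. Subtracting from the loss the linear function with slope $a(z)$ leaves, up to a term free of $\theta$, the remainder
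$$g_{f,a,\theta}(z)=f(x^T\theta,y)-a(z)\,x^T\theta-\min_{|t|\le1}\big[f(t,y)-a(z)t\big].$$
Synthetic data estimates this remainder especially well when the model's residuals are near the anchor.

**Lemma 3.4.** *Suppose $\log|\mathcal X|\lesssim d\log n$, and let $\mathcal C$ be a set of at most $2n$ anchors. There is an $(\epsilon,\delta)$-DP mechanism $\mathsf{Synth}(\mathcal C)$ with output $\nu\ge0$, and a random variable $\mathcal E\ge\Delta$ with $\mathbb E\mathcal E=\tilde O(\Delta)$, such that:*

*(a) For every difference $D$ of two functions in $\mathcal A$, both $\|D\|_\nu\lesssim\|D\|_P+\sqrt{\mathcal E}$ and $\|D\|_P\lesssim\|D\|_\nu+\sqrt{\mathcal E}$.*

*(b) For every loss $f$ in the family, $a\in\mathcal C$ and $\theta\in\mathbb B$,*
$$|(P-\nu)g_{f,a,\theta}|\lesssim\sqrt{\mathcal E}\,\|\alpha_{f,\theta}-a\|_P+\mathcal E.$$

The GLM assumption is what keeps further factors of $d$ out of this lemma. Perturbing $\theta$ by $\mathcal N(0,\sigma^2I_d)$ moves each prediction by about $\sigma$ and costs at most $1/(2\sigma^2)$ in KL divergence, in any dimension. Appendix B proves Theorem 3.3 and Lemma 3.4.

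## 4 Algorithmic Tools

Our mechanism splits each objective into a linear part and a remainder. The Gaussian mechanism releases the linear part for a few anchors, and synthetic data handles the remainder. Each output therefore minimizes a synthetic objective plus a noisy linear term: it is a form of objective perturbation in which many problems share each noise vector.

Correcting a surrogate objective by a linear term is familiar from distributed optimization (Shamir et al., 2014; Jordan et al., 2019). Here good anchors are not known in advance, so we alternate between improving the anchors and improving the models.

> **Algorithm 1: Anchored Objective Perturbation**
>
> Let $S=\lceil\log_2n\rceil$ and $\mathcal K=\{1,2,4,\dots\}\cap[1,n]$. Give each release the budget $(\epsilon,\delta)/(S+1)^2$.
>
> Round the features to a $1/n$-net of $\mathbb B$ of size at most $(3n)^d$. Set $\nu_0=\mathsf{Synth}(\emptyset)$ and $\theta_h^0\in\arg\min r_h$.
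>
> For $i=1,\dots,S$:
>
> 1. Let $\hat\alpha_h=\alpha_{f_h,\theta_h^{i-1}}$. For each $K\in\mathcal K$, choose a set $\mathcal C_K$ of at most $K$ of these functions that minimizes $\max_h\min_{a\in\mathcal C_K}\|\hat\alpha_h-a\|_{\nu_{i-1}}$.
> 2. For each $K\in\mathcal K$, release $(P[ax])_{a\in\mathcal C_K}$ by the Gaussian mechanism with sensitivity $2\sqrt K/n$. Call the results $b_{K,a}$.
> 3. Release $\nu_i=\mathsf{Synth}(\bigcup_K\mathcal C_K)$.
> 4. For each $h$, choose $K\in\mathcal K$ and $a\in\mathcal C_K$ to minimize $\Delta\sqrt K+\sqrt\Delta\,\|\hat\alpha_h-a\|_{\nu_{i-1}}$. Set
> $$\theta_h^i\in\arg\min_{\theta\in\mathbb B}\ \nu_i\big[f_h(x^T\theta,y)\big]+r_h(\theta)+\big(b_{K,a}-\nu_i[ax]\big)^T\theta.$$
>
> **Output** $(\theta_h^S)_{h\in\mathcal H}$.

**Theorem 4.1 (Guarantees of Algorithm 1).** *Algorithm 1 is $(\epsilon,\delta)$-DP, and on every dataset $Z$,*
$$\mathbb E\,\mathrm{err}=\tilde O\Big(\min_{K\ge1}\big\{\Delta\sqrt K+\sqrt\Delta\,\rho_K(Z)\big\}\Big).$$

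The number of penalties does not appear, and the mechanism need not know $\rho_K$. The proofs of this theorem and its corollary are in Appendix C.

### 4.1 Rates for $p$ Hyperparameters

**Definition 4.2.** A family indexed by $h\in[0,1]^p$ is *Lipschitz* if the penalties share a domain, and $f_h(t,y)$, $f_h'(t,y)$ and $r_h(\theta)$ are $\kappa$-Lipschitz in $h$. It is *concave* if, in addition, $f_h(t,y)$ and $r_h(\theta)$ are concave in $h$.

Many common hyperparameters give concave families:

- Regularization weights and class weights enter linearly.
- Clipping the residual at $C$ gives the loss $\min_{|u|\le1}\{f(u,y)+C|t-u|\}$, which is concave in $C$.
- Lipschitz dependence with bounded second derivatives in $h$ becomes concave after subtracting a multiple of $\|h\|^2$. This changes no excess risk.

**Corollary 4.3.** *Fix $p$ and $\kappa$. There is an $(\epsilon,\delta)$-DP release of models for all $h\in[0,1]^p$ with*
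$$\mathbb E\,\mathrm{err}=\begin{cases}\tilde O\big(\Delta^{\frac12+\frac1{p+2}}\big)&\text{for concave families,}\\[2pt]\tilde O\big(\Delta^{\frac12+\frac1{2p+2}}\big)&\text{for Lipschitz families.}\end{cases}$$

For example, the whole surface of ridge strengths and clipping thresholds can be published with error $\tilde O(\Delta^{3/4})$. For any concave family, the error falls below $n^{-1/2}$ once $n$ exceeds $(\sqrt d/\epsilon)^{(p+4)/2}$ by logarithmic factors.

### 4.2 Distance to Optimality

Could another mechanism do better? In the worst case, it can gain only logarithmic factors.

**Theorem 4.4 (Lower bounds).** *There is an absolute constant $C$, and for each $p$ a constant $c_p>0$, such that the following hold.*

*(a) Let $d\ge C\log^4n$, and let $1\ge\bar\rho_1\ge\bar\rho_2\ge\dots\ge0$ with $\bar\rho_2\ge\sqrt{2\Delta}$. There is a family for which every $(\epsilon,\delta)$-DP mechanism has*
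$$\mathbb E\,\mathrm{err}\gtrsim\frac1{\log^3n}\min_{K\ge1}\big\{\Delta\sqrt K+\sqrt\Delta\,\bar\rho_K\big\}$$
*on some dataset $Z$ that satisfies $\rho_K(Z)\le\bar\rho_K$ for all $K$.*

*(b) Let $d\ge C(p+\log^4n)$ and $\Delta\le c_p$. There is a concave family with $\kappa=1$ for which every $(\epsilon,\delta)$-DP mechanism has $\mathbb E\,\mathrm{err}\ge c_p\Delta^{\frac12+\frac1{p+2}}/\log^3n$ on some dataset. The same holds for a Lipschitz family, with exponent $\frac12+\frac1{2p+2}$.*

*Each of these families uses a single Huber loss.*

When $\bar\rho_2<\sqrt{2\Delta}$, Theorem 4.1 gives $\tilde O(\Delta)$, which is already the optimal rate for one model. The proof of Theorem 4.4 is in Appendix D.

## 5 Conclusion

For smooth linear learners, the worst-case cost of publishing a hyperparameter sweep is set by how much the residuals vary along it. With any fixed number of hyperparameters and polynomially many records, that cost is smaller than the sampling error.

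Three limitations remain. The mechanism maintains a measure on a universe of size $e^{\tilde O(d)}$, and we do not know whether these rates are attainable in polynomial time. The analysis needs smooth losses, although penalties may be nonsmooth. Finally, the lower bounds are minimax, so particular families can be cheaper.

# Appendix

## A Proof of Theorem 3.1

We use selection-only multiplicative weights (see Fitzsimons, 2026) with the Prod update (Cesa-Bianchi et al., 2007). We add per-record privacy budgets in the spirit of Feldman and Zrnic (2021), and the phases of PREM.

### A.1 The Mechanism

Put
$$B=\log\frac{n|\mathcal X|}\delta,\qquad J=1+\lfloor\log_2n\rfloor,\qquad m=JM=\frac{n\epsilon}{42\sqrt{JB\log(1/\delta)}}\le n.$$
If $m<1$, output $\nu=0$. The claim then holds with $W=1$, because $|u|\le3u^2+1$. So assume $m\ge1$.

Let $\bar q$ be $q$ clipped to $[-\frac12,\frac12]$. Let $\pi'$ be the law of a function that is $0$ with probability $\frac12$, and otherwise is $\pm\bar q$ with $q\sim\pi$ and a uniform sign.

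Set $U_0=\mathcal X$. For $j=0,\dots,\lfloor\log_2m\rfloor$, phase $j$ starts from $\nu_1=1/(n|\mathcal X|)$ on $U_j$ and runs for $T_j=\lceil mB2^{-j}\rceil$ rounds. Round $t$ does the following.

1. Let $A_t=\{z\in U_j:\sum_{i<t}q_i(z)^2\le8B\}$, where the sum is over this phase.
2. Let $S_t(q)=\sum_{z\in A_t}\big[P(z)\big(q(z)-2q(z)^2\big)-\nu_t(z)q(z)\big]$.
3. Draw $q$ with density $e^{mS_t(q)}/N_t$ relative to $\pi'$, where $N_t$ normalizes.
4. Set $q_t=q\mathbf 1_{A_t}$ and $\nu_{t+1}=(1+q_t)\nu_t$.

At the end of the phase, draw $\tau$ uniformly from $\{1,\dots,T_j\}$. Set $\nu=\nu_\tau$ on $A_\tau$, and let $U_{j+1}=U_j\setminus A_\tau$. On the set $U_*$ left after the last phase, set $\nu=0$.

### A.2 Privacy

All sets and measures above are functions of the transcript of draws, and the indices $\tau$ are independent of the data. Suppose $Z'$ replaces $z$ by $z'$. Given the past, this multiplies the unnormalized density in round $t$ by $e^{u_t}$, where
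$$u_t=\frac mn\Big[\big(q_t(z')-2q_t(z')^2\big)-\big(q_t(z)-2q_t(z)^2\big)\Big].$$
Hence $|u_t|\le\frac{2m}n(|q_t(z)|+|q_t(z')|)\le\frac{2m}n$.

In each phase, every point has $\sum_tq_t^2\le8B+\frac14\le9B$. Summing over all rounds of all phases, every transcript therefore satisfies
$$\sum_tu_t^2\le144\,(m/n)^2JB\le V:=\frac{\epsilon^2}{12\log(1/\delta)}.$$

Let $\lambda=2\log(1/\delta)/\epsilon\ge1$. Since $B\ge\log(1/\delta)$, we have $\lambda|u_t|\le\frac13$. The privacy loss of round $t$ is $L_t=-u_t+\log\mathbb E_te^{u_t}$, where $\mathbb E_t$ is expectation under $Z$ given the past.

For $|v|\le\frac13$, we have $e^v\le1+v+v^2$ and $e^{-v-3v^2}\le1-v-v^2$. The second inequality follows from $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$, applied to $y=v+v^2$. Thus
$$\mathbb E_te^{\lambda L_t-3\lambda^2u_t^2}\le e^{\lambda\mathbb E_tu_t+\lambda\mathbb E_tu_t^2}\big(1-\lambda\mathbb E_tu_t-\lambda^2\mathbb E_tu_t^2\big)\le1.$$
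Iterating gives $\mathbb Ee^{\lambda\sum_tL_t}\le e^{3\lambda^2V}$. By Markov's inequality,
$$\Pr\Big[\sum_tL_t>\epsilon\Big]\le e^{3\lambda^2V-\lambda\epsilon}=\delta.$$

### A.3 Accuracy

We show by induction that $\mathbb EP(U_j)\le2^{-j}$. This is clear for $j=0$. In phase $j$, define
$$\Phi_t=\sum_{z\in U_j}\Big[P(z)\log\frac{P(z)}{\nu_t(z)}-P(z)+\nu_t(z)\Big]\ge0.$$
Initially $\Phi_1\le BP(U_j)+1/n$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$\Phi_t-\Phi_{t+1}=P\log(1+q_t)-\nu_tq_t\ge S_t(q_t)+Pq_t^2.$$

The prior's atom at zero gives $N_t\ge\frac12$, so $W_t:=\log(2N_t)\ge0$. The sampling law has nonnegative KL divergence from $\pi'$, which says that $m\,\mathbb E_tS_t(q_t)\ge\log N_t$. Summing over the phase,
$$\sum_{t\le T_j}\mathbb E\Big[\frac{W_t}m+Pq_t^2\Big]\le B2^{-j}+\frac1n+\frac{T_j\log2}m\le4B2^{-j}.\tag{1}$$
Here we used $2^{-j}\ge1/m\ge1/n$ and $T_j\le2mB2^{-j}$.

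Every point of $U_{j+1}$ has $\sum_tq_t^2>8B$. So (1) gives $\mathbb EP(U_{j+1})\le2^{-j-1}$, completing the induction. In particular, $\mathbb EP(U_*)\le1/m$. Inequality (1) also shows that $W^{(j)}:=W_\tau$ has expectation at most 4.

By the Donsker–Varadhan inequality, in each phase and for every distribution $Q'$ on $[-\frac12,\frac12]^{\mathcal X}$,
$$m\,\mathbb E_{Q'}S_\tau(q)\le\mathrm{KL}(Q'\|\pi')+W^{(j)}.$$
The sets $A_\tau$ of the phases partition $\mathcal X\setminus U_*$, and $q-2q^2\le1$ on $U_*$. Summing over the at most $J$ phases gives
$$\mathbb E_{Q'}\big[(P-\nu)q-2Pq^2\big]\le\frac{\mathrm{KL}(Q'\|\pi')+W'}M,\qquad W'=\frac{\sum_jW^{(j)}+mP(U_*)}J,$$
with $\mathbb EW'\le5$.

Given $Q$, apply this to the laws of $\bar q$ and of $-\bar q$ for $q\sim Q$. Each has divergence at most $\mathrm{KL}(Q\|\pi)+\log4$ from $\pi'$. Since $|q-\bar q|\le q^2/2$, the theorem follows with $W=W'+\log4$. ∎

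## B Chaining Arguments

### B.1 Proof of Theorem 3.3

We chain posteriors, as in Audibert and Bousquet (2007). Let $s_j=2^{-j}$ for $0\le j\le J_0:=\lceil2\log_2n\rceil$. At scale $s_0=1$ we may take both the prior and $Q$ to be the point mass at zero, because $g^2\le w$.

Define a prior as follows. Draw $j$ uniformly from $\{1,\dots,J_0\}$, and draw $\eta$ uniformly from the powers of two in $[1/(108nJ_0),1]$. Output $(\eta/s_j^2)(q-q')$, with independent $q\sim\pi_{s_j}$ and $q'\sim\pi_{s_{j-1}}$. Run the mechanism of Theorem 3.1 with this prior.

Fix $(g,w)$ and $\zeta$, and choose a power of two $\eta\in[\zeta/(108J_0),\zeta/(54J_0)]$. Let $Q_j$ be the distribution from Definition 3.2 at scale $s_j$, and let $g_j$ be its mean. Independent $q\sim Q_j$ and $q'\sim Q_{j-1}$ satisfy $\mathbb E(q-q')^2\le9s_j^2w$ pointwise.

The law of $(\eta/s_j^2)(q-q')$ has divergence at most $2A/s_j^2+O(\log n)$ from the prior. Applying Theorem 3.1 and multiplying by $s_j^2/\eta$ gives
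$$|(P-\nu)(g_j-g_{j-1})|\le27\eta\,(P+\nu)w+\frac{2A+O(\log n)+W}{\eta M}.$$
At the two ends of the chain, $g_0=0$ and
$$|g-g_{J_0}|\le n^{-2}\sqrt w\le n^{-3/2}w\le\zeta w/2.$$
Summing over $j$ proves the theorem with $\mathcal E=108J_0^2\,(2A+O(\log n)+W)/M$. ∎

### B.2 Shrinking Toward a Minimizer

Gaussian posteriors are standard for linear predictors (Langford and Shawe-Taylor, 2002). To obtain a bound that improves with the slope, as in the optimistic rates of Srebro et al. (2010), we shrink each perturbed prediction toward a minimizer.

**Lemma B.1.** *Let $\phi$ be convex and continuously differentiable on a compact interval $I$, with $|\phi'|\le4$ and a minimizer $t_0$. Let $\ell=4\sqrt{\log n}$ and $\sigma>0$. Define $T(u)$ by moving $u$ a distance $\sigma\ell$ toward $t_0$, stopping at $t_0$ if it is reached, and then projecting onto $I$.*

*Suppose $t\in I$ and $|U-t|\le\sigma\xi$, where $\xi=|N_1|+|N_2|$ for standard normal $N_1,N_2$. Then*
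$$\mathbb E\big(\phi(T(U))-\phi(t)\big)^2\lesssim\sigma^2\ell^2\big(\phi'(t)^2+1/n\big).$$

*Proof.* If $\xi\le\ell$, then $T(U)$ lies between $t_0$ and $t$, within $2\sigma\ell$ of $t$. On that segment $|\phi'|\le|\phi'(t)|$ by convexity, so the error is at most $2\sigma\ell|\phi'(t)|$.

If $\xi>\ell$, the error is at most $4\sigma(\ell+\xi)\le8\sigma\xi$. This event has probability at most $4/n^2$, so by Cauchy–Schwarz it contributes $O(\sigma^2/n)$. ∎

### B.3 Proof of Lemma 3.4

Let $\mathcal G$ contain two kinds of functions, each with weight $w=C_0(D^2+1/n)$ for a large absolute constant $C_0$:

1. $g=D^2+1/n$, with $D=\alpha_{f_1,\theta_1}-\alpha_{f_2,\theta_2}$.
2. $g=g_{f_1,a,\theta_1}$, with $D=\alpha_{f_1,\theta_1}-a$ and $a\in\mathcal C$.

The first kind has $g\le5$, and the second has $0\le g\le2|D|$ by convexity. In both cases $g^2\le w$.

**Compressibility.** Fix $s$ and put $\sigma=s/\ell$. The prior $\pi_s$ chooses the kind, the losses and the anchor uniformly, and draws independent $\tilde\theta_1,\tilde\theta_2\sim\mathcal N(0,\sigma^2I_d)$. It outputs the function $z\mapsto\phi(T(U))$ of Lemma B.1, with these choices.

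- For the first kind, $\phi(u)=u^2+1/n$ on $[-2,2]$, and $U=f_1'(x^T\tilde\theta_1,y)-f_2'(x^T\tilde\theta_2,y)$ with predictions clipped to $[-1,1]$.
- For the second kind, $\phi(t)$ is $f_1(t,y)-a(z)t$ minus its minimum on $[-1,1]$, and $U=x^T\tilde\theta_1$.

For a given $g$, let $Q$ make the correct discrete choices and center the Gaussians at $\theta_1,\theta_2$. (For the second kind, take $\theta_2=0$.) By data processing,
$$\mathrm{KL}(Q\|\pi_s)\le\log(4nN^2)+\ell^2/s^2.$$
In Lemma B.1, take $t=D(z)$ for the first kind and $t=x^T\theta_1$ for the second. Then $\phi(t)=g(z)$, and $\phi'(t)$ equals $2D(z)$ or $D(z)$ respectively. So the mean squared error is at most $s^2w(z)$, and $\mathcal G$ is $O(\log(nN))$-compressible.

Apply Theorem 3.3, and replace $\mathcal E$ by $\max\{\mathcal E,\Delta\}$. Since $1/M=\tilde O(\Delta)$, we have $\mathbb E\mathcal E=\tilde O(\Delta)$.

**Part (a).** For the first kind, take $\zeta=1/(3C_0)$. This gives
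$$\nu g\le2Pg+5C_0\mathcal E,\qquad Pg\le2\nu g+5C_0\mathcal E.$$
The case $D=0$ shows that $\nu(\mathcal X)/n\lesssim\mathcal E$. Part (a) follows, and so does $(P+\nu)w\lesssim\|D\|_P^2+\mathcal E$.

**Part (b).** Anchors lie in $\mathcal A$, so the last bound also holds for weights of the second kind. Take $\zeta=\sqrt{\mathcal E}/(\|D\|_P+\sqrt{\mathcal E})$ in Theorem 3.3. This lies in $[1/n,1]$, because $\|D\|_P\le2$ and $\mathcal E\ge1/n$. ∎

## C Guarantees of Algorithm 1

### C.1 Proof of Theorem 4.1

**Privacy.** The data enter only through at most $1+S(S+2)=(S+1)^2$ releases. The rest is post-processing.

**Rounding.** Rounding changes each objective by at most $1/n$. By Lemma 2.1 and smoothness, it moves each optimal residual vector by at most $2/\sqrt n+1/n$. Since $\Delta\ge1/n$, these changes add $O(\Delta)$ to the bound. We may therefore assume that $Z$ is already rounded, so that $\log|\mathcal X|\lesssim d\log n$.

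**Random errors.** Let $\xi_{K,a}=b_{K,a}-P[ax]$. Let $\omega\ge1$ be the largest of the ratios $\mathcal E/\Delta$ over all calls to $\mathsf{Synth}$, and of $\|\xi_{K,a}\|^2/(K\Delta^2)$ over all stages.

There are at most $2nS$ noise vectors, and the maximum of that many $\chi^2_d$ variables has expectation $O(d+\log n)$. Lemma 3.4 applies conditionally on the past. Hence $\mathbb E\omega=\tilde O(1)$. Put $\tau=\sqrt{\omega\Delta}$. The rest of the argument is deterministic.

**One stage.** Let $X_i$ be the error after stage $i$. Then $X_0\le2$, since the losses are 1-Lipschitz on $\mathbb B$. Fix $i$ and $h$. Let $(\hat K,a)$ be the pair chosen in Step 4, and let $\hat G$ be the objective minimized there. Up to a constant independent of $\theta$,
$$G_h(\theta)-\hat G(\theta)=(P-\nu_i)g_{f_h,a,\theta}-\xi_{\hat K,a}^T\theta.$$
Since $\hat G(\theta_h^i)\le\hat G(\theta_h)$, Lemma 3.4(b) bounds $e=G_h(\theta_h^i)-G_h(\theta_h)$ by
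$$e\lesssim\tau\big(\|\alpha_{f_h,\theta_h^i}-a\|_P+\|\alpha_h-a\|_P\big)+\tau^2+\Delta\sqrt{\omega\hat K}.$$
By Lemma 2.1, the first norm is at most $\sqrt{2e}+\|\alpha_h-a\|_P$. We absorb the resulting term $\tau\sqrt e$ using the AM–GM inequality. Lemmas 2.1 and 3.4(a) also give
$$\|\alpha_h-a\|_P\lesssim\sqrt{X_{i-1}}+\|\hat\alpha_h-a\|_{\nu_{i-1}}+\tau.$$
Therefore
$$e\lesssim\tau\sqrt{X_{i-1}}+\tau^2+\sqrt\omega\,\Big[\Delta\sqrt{\hat K}+\sqrt\Delta\,\|\hat\alpha_h-a\|_{\nu_{i-1}}\Big].\tag{2}$$

**Quality of the anchors.** Fix $K\in\mathcal K$. Partition $\mathcal H$ into at most $K$ clusters whose optimal residuals have $\|\cdot\|_P$-diameter at most $2\rho_K$. Within a cluster, the functions $\hat\alpha_h$ have diameter at most $2\rho_K+2\sqrt{2X_{i-1}}$, by Lemma 2.1.

Choosing one of them from each cluster gives a candidate for $\mathcal C_K$. By Lemma 3.4(a), the covering radius attained in Step 1 is thus $O(\rho_K+\sqrt{X_{i-1}}+\tau)$.

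Step 4 minimizes the bracket in (2). Writing $\Psi_K=\Delta\sqrt K+\sqrt\Delta\rho_K\ge\Delta$, we obtain
$$X_i\le C\big(\tau\sqrt{X_{i-1}}+\tau^2+\sqrt\omega\,\Psi_K\big)\le\tfrac12X_{i-1}+C'\omega\Psi_K.$$
So $X_S\le2/n+2C'\omega\Psi_K$. Taking expectations proves the bound for $K\in\mathcal K$.

Rounding any $K\le n/2$ up to a power of two costs at most a factor $\sqrt2$. For $K>n/2$, we have $\Psi_K\ge\sqrt{\Delta/2}\gtrsim\Psi_1$. ∎

### C.2 Proof of Corollary 4.3

Run Algorithm 1 on the $1/n$-grid of $[0,1]^p$, and answer each $h$ with the model of its nearest grid point. Then $N\le(n+1)^p$, and the added error is $O_{p,\kappa}(1/n)$. It remains to bound $\rho_K$. By Lemma 2.1,
$$\|\alpha_h-\alpha_{h'}\|_P\le\sqrt{2[G_h(\theta_{h'})-G_h(\theta_h)]}+\kappa\|h-h'\|.\tag{3}$$

For a Lipschitz family, the bracket is at most $4\kappa\|h-h'\|$. Hence $\rho_K=O_{p,\kappa}(K^{-1/(2p)})$.

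For a concave family we use the parametrization of Minty (1962), which parallels Dudley's (1974) approximation of convex bodies. Let $R_h$ be a supergradient of $h'\mapsto G_{h'}(\theta_h)$ at $h$, with $\|R_h\|\le2\kappa$. Adding two supergradient inequalities gives
$$[G_h(\theta_{h'})-G_h(\theta_h)]+[G_{h'}(\theta_h)-G_{h'}(\theta_{h'})]\le\langle h-h',R_{h'}-R_h\rangle.$$
Both brackets are nonnegative. With $c_h=h-R_h$, expanding the square yields
$$\|c_h-c_{h'}\|^2\ge\|h-h'\|^2+2[G_h(\theta_{h'})-G_h(\theta_h)].$$
By (3), $\|\alpha_h-\alpha_{h'}\|_P\le(1+\kappa)\|c_h-c_{h'}\|$. The points $c_h$ lie in a ball of radius $\sqrt p+2\kappa$ in $\mathbb R^p$, so $\rho_K=O_{p,\kappa}(K^{-1/p})$.

Finally, if $\rho_K=O(K^{-1/k})$, then $K=\lceil\Delta^{-k/(k+2)}\rceil$ gives $\Psi_K=O(\Delta^{1/2+1/(k+2)})$. Take $k=p$ or $k=2p$. ∎

## D Proof of Theorem 4.4

We follow the strategy of Bun et al. (2014), which combines reconstruction with fingerprinting, and use the correlation argument of Dwork et al. (2015). The construction makes one Huber loss compute parities and lets the hyperparameters choose the parity.

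### D.1 The Hard Datasets

Let $K=2^k\le1/\Delta$ with $k$ odd, and let $s=1/(4k)$. Take $f(t,y)=H(t-y)$, where $H$ is the Huber function whose derivative is the identity clipped to $[-s/4,s/4]$. Use coordinates $(w,v)\in\mathbb R^k\times\mathbb R^{d'}$ with $d'=\lceil d/2\rceil$. Features vanish in all other coordinates.

Put $b=\lfloor\sqrt{d'}/(24k\epsilon)\rfloor$. Since $k\le\log_2n$ and $d\ge C\log^4n$, we have $b\ge576k$.

For each group $g\in\{0,1\}^k$, independently draw $\mu_g$ uniformly from $[-1,1]^{d'}/\sqrt{d'}$. For each $g$ and each $i=1,\dots,k$, create $b$ records
$$x=\Big(\frac g{2\sqrt k},\ (-1)^i\frac s2\,u\Big),\qquad y=\Big(i-\frac12\Big)s.$$
Given the means, each record has its own independent $u\in\{\pm1/\sqrt{d'}\}^{d'}$, with independent coordinates and mean $\mu_g$. This uses $Kkb\le K\Delta n/24$ records. Fill the remaining places with $x=0$, $y=0$.

Let $F(w,v)$ be the average loss. On every such dataset,
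$$F\text{ is }K\Delta\text{-Lipschitz},\qquad\|\alpha_{f,\theta}\|_P\le\sqrt{K\Delta}\ \text{ for all }\theta.\tag{4}$$

For $S\in\{0,1\}^k$, let $w_S=S/(2\sqrt k)$ and $\chi_S(g)=(-1)^{S^Tg}$. Suppose $w=w_S$ and $\|v\|\le\frac12$. A record of type $(g,i)$ has
$$x^T\theta-y=\Big(S^Tg-i+\frac12\Big)s+(-1)^i\frac s2\,u^Tv.$$
This has absolute value at least $s/4$, so it lies in a linear piece of $H$. Its sign $\sigma_i$ is $+1$ exactly when $i\le S^Tg$. Since $k$ is odd, $\sum_{i=1}^k(-1)^i\sigma_i=\chi_S(g)$. Consequently
$$F(w_S,v)=F(w_S,0)+\frac{s^2}{8n}\langle v,\ bY_S+\Xi_S\rangle,\qquad Y_S=\sum_g\chi_S(g)\mu_g,\tag{5}$$
where $\Xi_S$ is a signed sum of the $Kkb$ centered vectors $u-\mu_g$.

The fluctuation satisfies $\mathbb E\|\Xi_S\|\le\sqrt{Kkb}\le b\sqrt K/24$. The signal satisfies $\mathbb E\|Y_S\|^2=K/3$ and $\mathbb E\|Y_S\|^4\le3(K/3)^2$. Hölder's inequality then gives $\mathbb E\|Y_S\|\ge\sqrt K/3$.

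### D.2 Fingerprinting

**Lemma D.1.** *Any $(\epsilon,\delta)$-DP mechanism that outputs vectors $(v_S)_S$ of norm at most $\frac12$ satisfies*
$$\mathbb E\,\frac1K\sum_S\Big[F(w_S,v_S)-\min_{\|v\|\le1/2}F(w_S,v)\Big]\gtrsim\frac{\Delta\sqrt K}{k^3}.$$

*Proof.* Let $A_g=\frac1K\sum_S\chi_S(g)v_S$. By Parseval's identity, $\sum_g\|A_g\|^2\le\frac14$, so $\sum_g\|A_g\|\le\sqrt K/2$. Also $\frac1K\sum_S\langle v_S,Y_S\rangle=\sum_g\langle A_g,\mu_g\rangle$.

Let $X_i$ be independent signs with mean $t$, and let $\psi(t)$ be the expectation of a bounded statistic $A$ of them. Differentiating their law gives $\mathbb E[A\sum_i(X_i-t)]=(1-t^2)\psi'(t)$. For uniform $t\in[-1,1]$, integration by parts shows that the average of this quantity is $2\mathbb E[tA]$. Applying this in each coordinate,
$$2\,\mathbb E\langle A_g,\mu_g\rangle=\sum_{u\text{ in group }g}\mathbb E\langle A_g,u-\mu_g\rangle.\tag{6}$$

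Fix one record, and let $A_g'$ be the output when its vector $u$ is replaced by a fresh copy. Put $T=\langle A_g,u-\mu_g\rangle$ and $T'=\langle A_g',u-\mu_g\rangle$, both in $[-1,1]$. Given the means, $A_g'$ is independent of $u$. So $\mathbb ET'=0$ and $\mathbb E|T'|\le\mathbb E\|A_g\|/\sqrt{d'}$.

Applying privacy to the positive and negative parts of $T$ gives
$$|\mathbb ET|\le\sinh(\epsilon)\,\mathbb E|T'|+2\delta\le\frac{2\epsilon\,\mathbb E\|A_g\|}{\sqrt{d'}}+2\delta.$$
Summing (6) over groups, and using $Kkb\le n/24$ and $\delta\le1/n$,
$$\Big|\sum_g\mathbb E\langle A_g,\mu_g\rangle\Big|\le kb\Big(\frac{\epsilon\sqrt K}{2\sqrt{d'}}+K\delta\Big)\le\frac{\sqrt K}{48}+\frac1{24}\le\frac{\sqrt K}{16}.$$

By (5), the excess loss of $v_S$ is at least $\frac{s^2}{8n}\big[b\langle v_S,Y_S\rangle+\frac b2\|Y_S\|-\|\Xi_S\|\big]$. Its expected average over $S$ is therefore at least
$$\frac{s^2b\sqrt K}{8n}\Big(\frac16-\frac1{16}-\frac1{24}\Big)\gtrsim\frac{\Delta\sqrt K}{k^3}.\qquad∎$$

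### D.3 The Three Families

Each family below imposes $\|v\|\le\frac12$. For each $S$, it contains a problem in which any feasible point can be moved to a fixed slice with $w=w_S$, keeping $v$, without increasing the objective. The penalty is constant on that slice. The excess risk in this problem is then at least the bracket in Lemma D.1, so $\mathbb E\,\mathrm{err}\gtrsim\Delta\sqrt K/\log^3n$ on some dataset from Section D.1.

**A prescribed profile.** Let $K_*$ be the largest integer with $\sqrt{K_*\Delta}\le\bar\rho_{K_*}$. Then $2\le K_*\le1/\Delta$. Evaluating at $K_*+1$ shows that the minimum in part (a) is at most $2\Delta\sqrt{K_*+1}$.

Choose $K\in(K_*/4,K_*]$ of the form $2^k$ with $k$ odd, and let problem $S$ impose $w=w_S$. By (4), $\rho_j\le\sqrt{K\Delta}\le\bar\rho_j$ for $j<K$. There are only $K$ problems, so $\rho_j=0$ for $j\ge K$. This proves part (a).

**A concave family.** Choose $K$ grid points $a_S\in[0,1/(4\sqrt p)]^p$ at pairwise distance at least $\eta=K^{-1/p}/(4\sqrt p)$. Using $p+1$ spare coordinates, write $\theta=(a,t,w,v)$ and restrict it to
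$$\mathrm{conv}\big\{(a_S,\|a_S\|^2,w_S):S\in\{0,1\}^k\big\}\times\{\|v\|\le\tfrac12\}\ \subset\ \mathbb B.$$
On this set let $r_h(\theta)=t-\frac12\langle h,a\rangle$, which is affine and 1-Lipschitz in $h$.

For $h=4a_S$, the penalty at vertex $S'$ is $\|a_{S'}-a_S\|^2-\|a_S\|^2$. A convex combination with total weight $\lambda$ away from vertex $S$ thus pays at least $\lambda\eta^2$ in extra penalty. By (4), it saves at most $\lambda K\Delta$ in loss.

So moving to vertex $S$ does not increase the objective when $K\Delta\le\eta^2$, that is, when $K^{1+2/p}\le1/(16p\Delta)$. For $\Delta\le c_p$, the largest admissible $K$ has order $\Delta^{-p/(p+2)}$. Then $\Delta\sqrt K$ has order $\Delta^{1/2+1/(p+2)}$.

**A Lipschitz family.** Choose $K$ grid points $h_S\in[0,1]^p$ at pairwise distance at least $\eta=K^{-1/p}$. On $\{\|w\|\le\frac12,\ \|v\|\le\frac12\}$, let
$$r_h(\theta)=\sum_S\big(\eta/2-\|h-h_S\|\big)_+\,\|w-w_S\|.$$
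At most one term is nonzero for each $h$, so $r_h$ is 1-Lipschitz in $h$.

At $h=h_S$ the penalty is $\frac\eta2\|w-w_S\|$. By (4), moving to $w_S$ does not increase the objective when $K\Delta\le\eta/2$. The largest admissible $K$ has order $\Delta^{-p/(p+1)}$, and then $\Delta\sqrt K$ has order $\Delta^{1/2+1/(2p+2)}$. This completes part (b). ∎
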